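# A Short Convergence Proof for Evolutionary Random Policy Search

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of the convergence theorem of Hu, Fu, Ramezani, and Marcus for Evolutionary Random Policy Search (ERPS). The theorem concerns discounted Markov decision processes with finitely many states, bounded non-negative costs, and a metric action space. It assumes that costs and transition probabilities satisfy a Lipschitz condition at an optimal policy, and that exploration reaches every ball around each of that policy's actions with positive probability. It concludes that the elite policies are $\varepsilon$-optimal from a random time of finite mean onward. The original proof uses matrix perturbation theory and waits for a sampled policy that is close to optimal at all states at once. The proof given here follows one sampled action at one state, the state of largest error, and needs no perturbation estimate for value functions. Under the same assumptions, it bounds the mean time linearly in the number of states when the other constants and the per-state sampling probability are fixed.

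Keywords: Markov decision process (MDP), policy iteration, evolutionary random policy search (ERPS), drift analysis.

## 1 Introduction

Policy iteration minimizes over all actions at every state, which is impractical when the action space is very large or uncountable. Hu, Fu, Ramezani, and Marcus (2005, 2007) introduced ERPS for such problems. The algorithm keeps a small population of policies, combines them into an "elite" policy, and fills the rest of the next population by random sampling. Their main result, Theorem 2 of the 2005 report, states that under an exploration condition and a local Lipschitz condition, the elite policies become and remain $\varepsilon$-optimal after a time of finite expectation.

Their proof first shows that the elite policy improves on its population. It then bounds the change in the value function when an optimal policy is perturbed. This step uses a perturbed matrix inverse, a condition number, and a separate case for zero optimal cost. Finally, the time until a sampled policy is close to the optimal one at every state is compared with a geometric random variable. The perturbation step could be shortened by a standard estimate of the simulation lemma type (Kearns and Singh 2002). The argument would then still rest on continuity of the value function and on a simultaneous success at all states.

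The proof below needs neither. Suppose the elite policy is not $\varepsilon$-optimal, and look at the state where its error is largest. One sampled action close to the optimal action *at that state* lowers the elite cost there by a fixed amount, and the elite cost never rises at any state. Costs are non-negative, so this can happen only a bounded number of times. Since it happens with probability bounded below at each iteration that is not $\varepsilon$-optimal, the expected number of such iterations is finite.

The ingredients have the following precedents. Theorem 1 below is proved by the classical policy improvement argument, in the multi-policy form of Chang, Givan, and Chong (2004) and Hu et al. (2005). We retain an intermediate inequality that is implicit in the latter proof but is not used in its convergence analysis. Ye (2011) measures progress by the sum of the values over all states, using a gain at a single state, in his analysis of the simplex method for finite MDPs; see also Scherrer (2016). Converting expected progress into an expected hitting time is the additive drift argument of He and Yao (2001). The closest related analysis with sampled actions is that of Tian, Young, and Sutton (2022), who study a form of value iteration with finitely many actions. They obtain a contraction over each epoch in which every state has sampled its optimal action. None of these results is invoked below. The contribution is to show that the single-state argument applies to ERPS and replaces both the perturbation analysis and the waiting-time comparison.

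ERPS is also treated by Chang et al. (2007; 2013, Chapter 3). I know of no earlier proof of the theorem that departs from the original plan, although my detailed comparison is with the 2005 report only.

Section 2 fixes notation. Section 3 recalls the algorithm and proves the improvement inequality, and Section 4 proves the convergence theorem. Section 5 covers the adaptive variant, and Section 6 concludes.

## 2 Problem Setting

Let $X$ be a finite state space, $(A,d)$ a metric space of actions, and $\alpha\in(0,1)$ the discount factor. Taking action $a$ in state $x$ costs $R(x,a)\in[0,R_{\max}]$ and leads to state $y$ with probability $P_{x,y}(a)$. A policy $\pi:X\to A$ has cost vector $R_\pi=(R(x,\pi(x)))_x$, transition matrix $P_\pi=(P_{x,y}(\pi(x)))_{x,y}$, and value function

$$J^\pi=\sum_{t\ge0}\alpha^tP_\pi^tR_\pi,\qquad 0\le J^\pi\le C:=\frac{R_{\max}}{1-\alpha}.$$

Inequalities between vectors are componentwise. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and its induced matrix norm. As in Hu et al. (2005), an optimal policy $\pi^*$ is assumed to exist, so $J^*:=J^{\pi^*}\le J^\pi$ for every $\pi$.

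Write $T_\pi J=R_\pi+\alpha P_\pi J$. This map is monotone because $P_\pi$ has non-negative entries. The series above gives $T_\pi J^\pi=J^\pi$. Hence, for every vector $J$,

$$T_\pi^mJ=J^\pi+\alpha^mP_\pi^m(J-J^\pi)\longrightarrow J^\pi\quad\text{as } m\to\infty. \tag{1}$$

## 3 Evolutionary Random Policy Search

At iteration $k=0,1,\ldots$, ERPS computes an elite policy $\pi_*^k$ from a population $\Lambda_k$. It then forms a new population $\Lambda_{k+1}$ that contains $\pi_*^k$. We abbreviate $J_k:=J^{\pi_*^k}$. The convergence theorem concerns the algorithm run without a stopping rule.

### 3.1 Initialization

The inputs are a population size $n\ge2$, an arbitrary initial population $\Lambda_0$ of $n$ policies, an exploitation probability $q_0\in[0,1]$, and a Borel probability measure $\mathcal P$ on $A$. There is also a local search range for each state, which plays no part in the proof.

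### 3.2 Policy Improvement with Cost Swapping

For a population $\Lambda$, put $\bar J(x)=\min_{\pi\in\Lambda}J^\pi(x)$. The elite policy $\mu$ of $\Lambda$ is chosen so that

$$\mu(x)\in\operatorname*{arg\,min}_{a\in\{\pi(x):\,\pi\in\Lambda\}}\Big\{R(x,a)+\alpha\sum_yP_{x,y}(a)\bar J(y)\Big\},\qquad x\in X. \tag{2}$$

**Theorem 1** *If $\mu$ is the elite policy of $\Lambda$, then $J^\mu\le T_\pi J^\rho$ for all $\pi,\rho\in\Lambda$.*

**Proof:** By (2) and monotonicity,

$$T_\mu\bar J\le T_\pi\bar J\le T_\pi J^\rho .$$

Taking $\rho=\pi$ gives $T_\mu\bar J\le J^\pi$ for every $\pi\in\Lambda$, that is, $T_\mu\bar J\le\bar J$. The sequence $T_\mu^m\bar J$ is therefore non-increasing, and (1) gives $J^\mu\le T_\mu\bar J\le T_\pi J^\rho$. ∎

**Corollary 1** *For all $k\ge0$ and $\pi\in\Lambda_{k+1}$, we have $J_{k+1}\le T_\pi J_k$. In particular, $J_{k+1}\le J_k$.*

**Proof:** Take $\Lambda=\Lambda_{k+1}$ and $\rho=\pi_*^k$. For the second claim, also take $\pi=\pi_*^k$. ∎

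### 3.3 Sub-MDP Generation

The next population is $\Lambda_{k+1}=\{\pi_*^k,\pi_2^{k+1},\ldots,\pi_n^{k+1}\}$. Its actions define the "sub-MDP" over which (2) next minimizes. Each action $\pi_j^{k+1}(x)$ is generated with fresh randomness. With probability $q_0$ it is chosen by local search near $\pi_*^k(x)$, and otherwise it is drawn from $\mathcal P$.

Let $\hat{\mathcal P}$ and $\hat E$ denote probability and expectation over runs of the algorithm. As in the original analysis, the iterates are understood to be measurable. Let $\mathcal F_k$ be the history up to and including the computation of $\pi_*^k$. All we use about the sampling is that, for every state $x$ and Borel set $B\subseteq A$,

$$\hat{\mathcal P}\big(\pi_2^{k+1}(x)\in B\mid\mathcal F_k\big)\ge(1-q_0)\,\mathcal P(B). \tag{3}$$

## 4 Convergence of ERPS

Put $d_\infty(\pi,\pi')=\max_xd(\pi(x),\pi'(x))$ and $B_x(\ell)=\{a\in A:d(a,\pi^*(x))\le\ell\}$. The following is Theorem 2 of Hu et al. (2005).

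**Theorem 2** *Suppose that:*

1. *$q_0<1$.*
2. *$\mathcal P(B_x(\ell))>0$ for all $x\in X$ and $\ell>0$.*
3. *For some $\sigma,\phi>0$ and finite $L_1,L_2\ge0$, every policy $\pi$ with $d_\infty(\pi,\pi^*)\le\sigma$ satisfies*
$$\|P_\pi-P_{\pi^*}\|_\infty\le\min\Big\{L_1d_\infty(\pi,\pi^*),\ \frac{1-\alpha}{\alpha}-\phi\Big\},\qquad \|R_\pi-R_{\pi^*}\|_\infty\le L_2d_\infty(\pi,\pi^*).$$

*Then for each $\varepsilon>0$ there is a random variable $\mathcal M_\varepsilon>0$ with $\hat E(\mathcal M_\varepsilon)<\infty$ such that $\|J_k-J^*\|_\infty\le\varepsilon$ for all $k\ge\mathcal M_\varepsilon$.*

**Remark 1:** Each $\mathcal M_\varepsilon$ is almost surely finite. Taking $\varepsilon=1,\frac12,\frac13,\ldots$ shows that $J_k\to J^*$ with probability one.

**Proof:** Put $\delta=(1-\alpha)\varepsilon/2$, and choose $\theta\in(0,\sigma]$ with $(L_2+\alpha L_1C)\theta\le\delta$. By assumptions 1 and 2,

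$$p:=(1-q_0)\min_x\mathcal P(B_x(\theta))>0.$$

For any policy $\pi$ and state $x$,

$$\pi(x)\in B_x(\theta)\quad\Longrightarrow\quad (T_\pi J_k)(x)\le(T_{\pi^*}J_k)(x)+\delta. \tag{4}$$

Indeed, $(T_\pi J_k)(x)$ depends on $\pi$ only through $\pi(x)$, so we may suppose that $\pi=\pi^*$ at all other states. Assumption 3 then bounds the difference by $L_2\theta+\alpha L_1\theta C\le\delta$.

Let $e_k=\|J_k-J^*\|_\infty$. Let $x_k$ be the first state, in a fixed ordering, at which $J_k-J^*$ equals $e_k$. Define the event

$$G_k=\big\{e_k>\varepsilon\ \text{ and }\ \pi_2^{k+1}(x_k)\in B_{x_k}(\theta)\big\}.$$

Since $e_k$ and $x_k$ are determined by $\mathcal F_k$, (3) gives $\hat{\mathcal P}(G_k)\ge p\,\hat{\mathcal P}(e_k>\varepsilon)$. On $G_k$,

$$\begin{aligned}
J_{k+1}(x_k)&\le(T_{\pi^*}J_k)(x_k)+\delta&&\text{by Corollary 1 and (4), with }\pi=\pi_2^{k+1},\\
&\le J^*(x_k)+\alpha e_k+\delta&&\text{since }J_k\le J^*+e_k\text{ and }T_{\pi^*}J^*=J^*,\\
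&=J_k(x_k)-(1-\alpha)e_k+\delta&&\text{by the choice of }x_k,\\
&\le J_k(x_k)-\delta&&\text{since }e_k>\varepsilon.
\end{aligned}$$

By Corollary 1, no component of $J_k$ ever increases. The sum $\sum_xJ_k(x)$ is thus non-increasing, lies in $[0,|X|C]$, and drops by at least $\delta$ whenever $G_k$ occurs. So on every run at most $|X|C/\delta$ of the events $G_k$ occur. If $N$ is the number of indices $k\ge0$ with $e_k>\varepsilon$, then

$$\hat E(N)=\sum_{k\ge0}\hat{\mathcal P}(e_k>\varepsilon)\le\frac1p\sum_{k\ge0}\hat{\mathcal P}(G_k)\le\frac{|X|C}{p\,\delta}<\infty .$$

Since $e_k$ is non-increasing, $e_k\le\varepsilon$ for all $k\ge N$. Take $\mathcal M_\varepsilon=N+1$. ∎

**Remark 2:** The proof does not use the bound $\frac{1-\alpha}{\alpha}-\phi$ in assumption 3, which served to control a perturbed inverse. Nor does it use independence between the actions sampled at different states. If $\mathcal P$ depends on the state, as Hu et al. allow, read $\mathcal P_x$ for $\mathcal P$ throughout.

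**Remark 3:** The proof gives the explicit bound

$$\hat E(\mathcal M_\varepsilon)\le1+\frac{2\,|X|\,R_{\max}}{(1-\alpha)^2\,\varepsilon\,p}, \tag{5}$$

where $p$ concerns one action at one state. The original bound is $1/(1-(1-\psi)^{n-1})\ge1/((n-1)\psi)$, where $\psi$ is the probability that an entire sampled policy falls in a small neighborhood of $\pi^*$.

For example, let $A=[0,1]$, let $\mathcal P$ be uniform, and let $q_0=0$. A neighborhood of radius at most $1/4$ has $\psi\le2^{-|X|}$, so the original bound is at least $2^{|X|}/(n-1)$. In the same example $p\ge\min\{\theta,1\}$, so (5) grows at most linearly in $|X|$ for fixed $\alpha,\varepsilon,R_{\max},\sigma,L_1,L_2$. With few states or a large population, the original bound can be the smaller one.

The finite-action corollary of Hu et al. (2005) follows as it does in their paper.

**Corollary 2** *Suppose that $A$ is finite, $q_0<1$, and $\mathcal P(\{a\})>0$ for all $a\in A$. Then there is a random variable $\mathcal M>0$ of finite mean such that $J_k=J^*$ for all $k\ge\mathcal M$.*

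**Proof:** Assumption 2 is immediate. Take $\sigma$ smaller than every distance between distinct actions. Assumption 3 then concerns only $\pi=\pi^*$, and holds with $L_1=L_2=0$ and $\phi=(1-\alpha)/\alpha$. Apply Theorem 2 with $\varepsilon$ smaller than each of the finitely many non-zero values of $\|J^\pi-J^*\|_\infty$. ∎

## 5 Adaptive ERPS

Hu et al. also propose a variant that changes the local search range according to the progress observed so far. It still selects the elite policy by (2), keeps that policy in the next population, and satisfies (3). Under assumptions 1–3, Theorem 2 and the bound (5) therefore hold for this variant with the same proof, provided it is run without its termination test. No claim is made about the accuracy attained at the moment that test would stop it.

## 6 Conclusions and Future Work

Under its original assumptions, the convergence theorem for ERPS follows from the inequality $J_{k+1}\le T_\pi J_k$ at the state of largest error, together with a count of how often a bounded sum can drop by a fixed amount.

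The bound (5) has not been optimized. It credits one exploratory action per iteration and ignores local search. It therefore does not explain the speed-up from local search seen in the experiments of Hu et al., and quantifying that effect is a natural next question.
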